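# Full-Matrix AdaGrad Rates in Nearly Linear Time from Samples of Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad multiplies each gradient by the inverse square root of a second-moment matrix. Scalable variants such as GGT keep only a low-rank part of this matrix. We show that the matrix need not be stored if it can be sampled. Suppose that each round supplies a fresh vector with second moment $\Sigma$ and bounded kurtosis, and that $\Sigma$ dominates the conditional second moments of the gradients. We give a momentum method, RootMo, that uses $O(d\log^2T)$ memory and time per round. With two tuned scalars, its expected regret matches the bound of optimally tuned full-matrix AdaGrad at the Gram matrix $T\Sigma$, up to a logarithmic factor and a lower-order term. The losses may be nonsmooth and adaptively chosen, and the rank and condition number of $\Sigma$ are unrestricted. For smooth non-convex objectives, a windowed version attains an analogous adaptive rate under bounded kurtosis, even when the noise covariance changes with position.

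## 1 Introduction

Adaptive regularization helps when gradients are much noisier in some directions than in others. Let $G_T=\sum_{t\le T}g_tg_t^\top$ and $\|x\|_H^2=x^\top Hx$. With its best learning rate, full-matrix AdaGrad has regret of order

$$
\|x_1-u\|_{G_T^{1/2}}\sqrt{\operatorname{tr}G_T^{1/2}} \tag{1}
$$

against a comparator $u$; see [6] and [4, Section 5]. This is far below the bound for stochastic gradient descent (SGD) when $u-x_1$ points in a quiet direction, whatever the coordinate system. The price is a $d\times d$ matrix.

Agarwal, Bullins, Chen, Hazan, Singh, Zhang and Zhang [1] sought this advantage at about the cost of SGD. Their algorithm GGT preconditions with the last $r$ gradients, and they measure the gain over SGD by an *adaptive ratio* $\mu$. Their convergence theorem, however, uses a window of order $\mu^2\sigma^2/\varepsilon^2$ at noise level $\sigma$ and accuracy $\varepsilon$. Sketching methods have a related limitation, since their bounds pay for the eigenvalues outside the sketch.

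This paper removes the dependence on rank, under a sampling assumption. Each round supplies a *probe*: a fresh vector of bounded kurtosis whose second moment $\Sigma$ dominates that of the gradient. In a linear model with Lipschitz loss and i.i.d. features of bounded kurtosis, the feature vector is already a probe. Our algorithm keeps $O(\log^2T)$ vectors and attains (1), with $G_T$ replaced by $T\Sigma$, up to a logarithmic factor and a lower-order term.

The result depends on a special property of the square root. In a direction of noise level $s$, AdaGrad can tolerate a delay of about $\operatorname{tr}\Sigma^{1/2}/s$ rounds in applying its preconditioner. We show that a bank of momentum buffers can apply the preconditioner from single probes with this same delay, up to logarithms.

We then return to the smooth non-convex setting of [1]. There the probes come from the gradient oracle, and no single matrix needs to dominate the noise everywhere. As a by-product, we also obtain a faster streaming method for noiseless least squares with features of bounded kurtosis.

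The paper is theoretical. Time and memory are counted in real arithmetic, and constants are not optimized.

### 1.1 Related work

Most efficient forms of full-matrix regularization compress the matrix, by a window [1], a sketch [7, 12, 14, 18], or a Kronecker product [9]. They need no probes, but they recover full-matrix behavior only when the gradients have the corresponding structure.

The closest work in aim is that of Cutkosky and Sarlos [5]. Their linear-time method has a full-matrix bound when the summed gradient, in the comparator's direction, exceeds the regret of a diagonal method. Otherwise it has the diagonal bound. Our guarantee has no such threshold, but it does need a stochastic assumption. Blanchard's memory lower bounds for adversarial separation oracles [3] suggest that some assumption is necessary.

LiSSA [2] and TANGO [15] apply an inverse matrix through a stochastic linear recursion, and we take this idea from them. Such unaccelerated recursions need about $\operatorname{tr}\Sigma/s^2$ samples to resolve an eigenvalue $s^2$. For Gaussian data, Jain et al. [11] improve this to about $\sqrt{d\operatorname{tr}\Sigma}/s$. We need $\operatorname{tr}\Sigma^{1/2}/s$, which can be smaller by a factor of order $\sqrt d$.

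Our inner update is the aggregated momentum of Lucas et al. [13]. The closest work in mechanism is Yarotsky's corner gradient descent [19], which shows that long-memory momentum accelerates SGD on quadratics with power-law spectra; see also [8]. We give finite-time bounds for every spectrum and for adaptively chosen inputs.

Three other tools are borrowed. They are the expansion of a matrix root in resolvents [10], virtual iterates for delayed updates [16], and frequency-domain analysis of multiplicative noise [17].

## 2 The RootMo algorithm

The basic unit is a *filter at scale $s$*. It has an output $y_t\in\mathbb R^d$ and buffers $v_{1,t},\dots,v_{J,t}\in\mathbb R^d$, all zero at $t=1$. Given a gradient $g_t$ and a probe $a_t$, it sets

$$
\begin{aligned}
v_{j,t+1}&=(1-2^{-j})\,v_{j,t}+g_t-\langle a_t,y_t\rangle a_t-s^2y_t,\qquad j=1,\dots,J,\\
y_{t+1}&=y_t+\frac1{J\tau^2}\sum_{j=1}^Jv_{j,t+1}.
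\end{aligned}\tag{2}
$$

RootMo runs $J$ filters side by side.

> **Algorithm 1 (RootMo).**
> **Input:** initial point $x_1$, integer $J\ge1$, scalars $\tau,\eta>0$.
> For $k=1,\dots,J$, create a filter at scale $s_k=2^{-k}\tau$, with output $y^{(k)}$.
> For $t=1,\dots,T$:
> 1. Play $x_t$, and receive a gradient $g_t$ and a probe $a_t$.
> 2. Set $x_{t+1}=x_t-\eta\sum_k s_ky^{(k)}_t$.
> 3. Update every filter by (2).

Memory and time per round are $O(dJ^2)$, and $J$ will be logarithmic.

### 2.1 Fast matrix-free preconditioning

We give the intuition here and the proofs in Appendix A. Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma=\mathbb E\,a_ta_t^\top$. For a constant input $g$, the mean output of (2) settles at $(\Sigma+s^2I)^{-1}g$. Summing over dyadic scales gives

$$
\sum_k s_k(\Sigma+s_k^2I)^{-1}\asymp(\Sigma^{1/2}+s_JI)^{-1}.
$$

RootMo therefore takes AdaGrad's step, with some delay and some added noise.

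**Delay.** In direction $i$, the relevant filter behaves like an oscillator of frequency $\sigma_i/\tau$, so it lags by about $\tau/\sigma_i$ rounds. The mean gradient there is at most $\sigma_i$, and the step size is $\eta/\sigma_i$. The lag costs about $\sigma_i^2\cdot(\eta/\sigma_i)\cdot(\tau/\sigma_i)=\eta\tau$ per round. AdaGrad already pays $\eta\sum_i\sigma_i$, so we can afford $\tau\lesssim\operatorname{tr}\Sigma^{1/2}$.

**Noise.** A well-damped oscillator feeds probe noise back into the system in proportion to its frequency. Stability thus needs $\sum_i\sigma_i/\tau\lesssim1$, that is, $\tau\gtrsim\operatorname{tr}\Sigma^{1/2}$. The two requirements meet. One momentum parameter cannot damp all frequencies well, which is why each filter has $J$ of them.

### 2.2 Sources of probes

**Linear models.** For losses $\ell_t(\langle a_t,x\rangle)$ with i.i.d. features and $|\ell_t'|\le1$, we have $g_tg_t^\top\preceq a_ta_t^\top$. The features serve as probes, and the labels may be adversarial.

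**Oracles with stable geometry.** Suppose the gradient's second moment at every point is at most a constant times its value at $x_1$. Then one extra oracle call at $x_1$ supplies a probe.

**Oracles with changing geometry.** For smooth objectives we freeze the iterate for a window, probe there, and reset the filter afterwards (Section A.4).

## 3 Convergence rates with adaptivity

### 3.1 The adaptive ratio of AdaGrad

Following [1], the adaptive ratio is a method's error divided by the SGD bound $\|x_1-u\|\sigma/\sqrt T$. Here $\sigma^2=\operatorname{tr}\Sigma$. Let $\hat u$ be the unit vector along $u-x_1$. Substituting $G_T=T\Sigma$ in (1) gives

$$
\mu_{\rm Ada}^2\,\sigma^2=\operatorname{tr}\Sigma^{1/2}\cdot\hat u^\top\Sigma^{1/2}\hat u. \tag{3}
$$

This is our benchmark. AdaGrad itself can do better when the realized $G_T$ is much smaller than $T\Sigma$.

### 3.2 Guarantees

The full statements are Theorems A.2 and A.7.

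**Theorem 3.1.** *Suppose the probes are fresh samples with second moment $\Sigma$ and kurtosis at most $\kappa$, and that $\mathbb E[g_tg_t^\top\mid\text{past}]\preceq\Sigma$. Let $A\ge\operatorname{tr}\Sigma^{1/2}$ and $T\ge2$. For any $u$, RootMo with $J=O(\log(\kappa T))$, $\tau=240\kappa JA$ and tuned $\eta$ satisfies*

$$
\frac1T\,\mathbb E\sum_{t=1}^T\langle g_t,x_t-u\rangle
=O\!\left(J\sqrt\kappa\left[\|x_1-u\|_{\Sigma^{1/2}}\sqrt{\frac AT}+\frac{A\|x_1-u\|}{T}\right]\right).
$$

*If the $g_t$ are unbiased subgradients of a convex $f:\mathbb R^d\to\mathbb R$, the same bound holds for $\mathbb Ef(\bar x)-f(u)$, where $\bar x$ is the average iterate.*

With $A\asymp\operatorname{tr}\Sigma^{1/2}$, the leading term has adaptive ratio $O(J\sqrt\kappa\,\mu_{\rm Ada})$.

For the non-convex result, let $\Sigma(x)$ be the noise covariance at $x$. Define the noise level along the gradient by

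$$
\bar\sigma(x)=\|\nabla f(x)\|^2_{\Sigma(x)^{1/2}}\big/\|\nabla f(x)\|^2 .
$$

**Theorem 3.2.** *Let $f$ be $L$-smooth with $f(x_1)-\inf f\le\Delta$, and let $\varepsilon^2\le L\Delta$. Suppose that at every point the oracle is unbiased, its noise has kurtosis at most $\kappa$, and $\operatorname{tr}\Sigma(x)^{1/2}\le A$. Suppose $\bar\sigma(x)\le s$ wherever $\|\nabla f(x)\|>\varepsilon$, with $\varepsilon\le s\le A$. Given these bounds, windowed RootMo finds a point with $\mathbb E\|\nabla f\|^2\le2\varepsilon^2$ using*

$$
\widetilde O\!\left(\kappa\,\frac{As\cdot L\Delta}{\varepsilon^4}\right)
$$

*oracle calls, with $O(d\log(2\kappa A/s))$ memory and time per call.*

By (3), $As$ plays the role of $\mu^2\sigma^2$ in the rate $\widetilde O(\mu^2\sigma^2/\varepsilon^4)$ of [1]. The memory no longer grows with the window length.

## 4 Conclusion

When the gradient geometry can be sampled with bounded kurtosis, full-matrix AdaGrad's rate for that geometry costs only polylogarithmically more per step than SGD. No low-rank structure is needed.

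Two cases remain outside our results. Rare sparse features have large kurtosis, and our bounds degrade with it. For convex objectives, we do not know whether the rate survives when the covariance changes arbitrarily and no dominating probe is available.

## A Full convergence analysis

We fix the model and reduce each filter to scalar systems. We then prove the main theorem from two lemmas, whose proofs follow it. The non-convex theorem and an example come last.

### A.1 Setting: online optimization with probes

**Definition A.1 (probe).** A random vector $a$ is a $(\Sigma,\kappa)$-*probe*, with $\kappa\ge1$, if $\mathbb E\,aa^\top=\Sigma$ and

$$
\mathbb E\langle a,\theta\rangle^4\le\kappa\|\theta\|_\Sigma^4\qquad\text{for all }\theta\in\mathbb R^d.
$$

Every centered Gaussian has $\kappa=3$. By Cauchy–Schwarz, a probe satisfies

$$
\mathbb E\,\langle a,\theta\rangle^2\langle a,\theta'\rangle^2\le\kappa\|\theta\|_\Sigma^2\|\theta'\|_\Sigma^2. \tag{4}
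$$

The pair $(g_t,a_t)$ is adapted to a filtration $\mathcal F_t$, and $a_t$ is a $(\Sigma,\kappa)$-probe independent of $\mathcal F_{t-1}$. The gradient $g_t$ is square integrable. It may depend on $a_t$ and on the algorithm's entire state. Write $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$. By (4) and induction, all states of the algorithm are square integrable.

The algorithm commutes with rotations, so we take $\Sigma=\operatorname{diag}(\sigma_i^2)$ with $\sigma_i\ge0$.

For a scalar process $\phi$, let $\|\phi\|_T^2=\sum_{t\le T}\mathbb E\phi_t^2$. For a vector process, a subscript $i$ inside this norm selects the $i$th coordinate. For a summable kernel $(H_t)_{t\ge1}$, put

$$
(H*\phi)_t=\sum_{l<t}H_{t-l}\phi_l,\qquad \hat H(z)=\sum_{t\ge1}H_tz^{-t},\qquad\|\hat H\|_\infty=\max_{|z|=1}|\hat H(z)|.
$$

For any square-integrable process $\phi$ and martingale difference sequence $m$,

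$$
\|H*\phi\|_T\le\|\hat H\|_\infty\|\phi\|_T,\qquad \|H*m\|_T\le\|H\|_2\|m\|_T. \tag{5}
$$

The first bound follows from Parseval's identity on each sample path. The second follows from orthogonality of the $m_t$.

### A.2 A scalar abstraction for the filter

Fix a scale $s$, and define

$$
\xi_t=(\Sigma-a_ta_t^\top)y_t,\qquad m_t=g_t-\bar g_t+\xi_t,\qquad h_t=g_t+\xi_t=\bar g_t+m_t.
$$

Since $y_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ and $m_t$ are martingale differences. The vector added to each buffer in (2) equals $h_t-(\Sigma+s^2I)y_t$.

In coordinate $i$, put $b_i=\sigma_i^2+s^2$, $w_i=\sqrt{b_i}/\tau$ and $p_{t,i}=b_iy_{t,i}$. Dropping the index $i$, the filter becomes

$$
v_{j,t+1}=(1-2^{-j})v_{j,t}+h_t-p_t,\qquad p_{t+1}=p_t+\frac{w^2}J\sum_jv_{j,t+1}. \tag{6}
$$

Define its *lag* by $e_t=\sum_{l<t}(h_l-p_l)$. The system is linear and time invariant, and it starts at zero. So there are deterministic kernels $C$ and $K$, depending only on $w$ and $J$, with

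$$
p=C*h,\qquad e=K*h.
$$

These identities hold on every sample path, although $h$ depends on earlier outputs.

### A.3 Main theorem and proof

**Theorem A.2.** *In the setting of Section A.1, suppose $\mathbb E[g_tg_t^\top\mid\mathcal F_{t-1}]\preceq\nu_t\Sigma$ for predictable $\nu_t\ge0$, and let $N=\sum_{t\le T}\mathbb E\nu_t<\infty$. Let $A\ge\operatorname{tr}\Sigma^{1/2}$, $\tau\ge240\kappa JA$ and $\delta=2^{-J}\tau$. For every $\eta>0$, Algorithm 1 satisfies*

$$
\mathbb E\sup_{u\in\mathbb R^d}\left\{\sum_{t=1}^T\langle g_t,x_t-u\rangle-\frac4\eta\|x_1-u\|^2_{\Sigma^{1/2}+\delta I}\right\}\le120\,\eta J\tau N.
$$

The first lemma says that (6) has bandwidth about $w$ and lag about $1/w$, for all relevant $w$ at once.

**Lemma A.3.** *If $2^{-J}\le w\le3/5$, then $C$ and $K$ decay geometrically, and*

$$
\|\hat C\|_\infty\le23J,\qquad\|C\|_2^2\le60Jw,\qquad\|\hat K\|_\infty\le\frac{11J}w,\qquad\|K\|_2^2\le\frac{8J}w.
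$$

*Moreover, $|K_t|\le1+\frac12\|C\|_2$ for all $t$.*

The second lemma controls the noise that the probes inject.

**Lemma A.4.** *Let $A\ge\operatorname{tr}\Sigma^{1/2}$, $\tau\ge240\kappa JA$ and $2^{-J}\tau\le s\le\tau/2$. Suppose that*

$$
\|(g-\bar g)_i\|_T^2\le N_0\sigma_i^2\ \text{ for all }i,\qquad\sum_i\|\bar g_i\|_T^2/b_i\le N_1.
$$

*Then $\|m_i\|_T^2$ and $\|\xi_i\|_T^2$ are at most $B\sigma_i^2$ for all $i$, where $\sqrt B=2\sqrt{N_0}+46J\sqrt{\kappa N_1}$.*

Under these conditions $\sigma_i\le\tau/240$. Hence every $w_i$ lies in $[2^{-J},3/5]$, and Lemma A.3 applies.

**Proof of Theorem A.2.** Coordinates with $\sigma_i=0$ have $g_{t,i}=a_{t,i}=0$ almost surely and never move. We omit them from sums that divide by $\sigma_i$. A superscript $(k)$ refers to the filter at scale $s_k$.

*Step 1: noise levels.* Since $\bar g_t\bar g_t^\top\preceq\nu_t\Sigma$, we have

$$
\sum_i\|\bar g_i\|_T^2/\sigma_i^2\le N. \tag{7}
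$$

So Lemma A.4 applies to every filter with $N_0=N_1=N$. It gives $B\le48^2\kappa J^2N$, and therefore

$$
AB\le9.6\,J\tau N,\qquad AN\le J\tau N/240. \tag{8}
$$

*Step 2: the preconditioner.* Let $P=\operatorname{diag}(P_i)$, where $P_i=\sum_ks_k/(\sigma_i^2+s_k^2)$. Then

$$
\frac1{4(\sigma_i+\delta)}\le P_i\le\frac4{\sigma_i}. \tag{9}
$$

For the upper bound, sum the geometric series $s_k/\sigma_i^2$ over $s_k\le\sigma_i$ and $1/s_k$ over $s_k>\sigma_i$. For the lower bound, take the smallest $s_k\ge\sigma_i$. It is at most $2(\sigma_i+\delta)$, and its term is at least $1/(2s_k)$.

*Step 3: a virtual iterate.* The weights $\pi_{k,i}=s_k/\big((\sigma_i^2+s_k^2)P_i\big)$ sum to one over $k$. Define

$$
\tilde\xi_{t,i}=\sum_k\pi_{k,i}\xi^{(k)}_{t,i},\qquad\tilde g_t=g_t+\tilde\xi_t,\qquad\tilde x_t=x_1-\eta P\sum_{l<t}\tilde g_l.
$$

Then $\tilde g_{t,i}=\sum_k\pi_{k,i}h^{(k)}_{t,i}$. The actual step in coordinate $i$ is $-\eta P_i\sum_k\pi_{k,i}p^{(k)}_{t,i}$. Thus

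$$
x_{t,i}-\tilde x_{t,i}=\eta P_i\sum_k\pi_{k,i}e^{(k)}_{t,i}. \tag{10}
$$

Split the regret as

$$
\begin{aligned}
\sum_t\langle g_t,x_t-u\rangle={}&\sum_t\langle\tilde g_t,\tilde x_t-u\rangle+\Big\langle\sum_t\tilde\xi_t,\,u-x_1\Big\rangle\\
&-\sum_t\langle\tilde\xi_t,\tilde x_t-x_1\rangle+\sum_t\langle g_t,x_t-\tilde x_t\rangle.
\end{aligned}\tag{11}
$$

The last two terms do not involve $u$. The third has mean zero, because $\tilde x_t$ is predictable.

*Step 4: the first two terms.* Telescope $\|\tilde x_t-u\|^2_{P^{-1}}$ in the first term, and apply Young's inequality to the second. On every sample path and for every $u$, their sum is at most

$$
\frac1\eta\|x_1-u\|^2_{P^{-1}}+\frac\eta2\sum_t\|\tilde g_t\|_P^2+\frac\eta2\Big\|\sum_t\tilde\xi_t\Big\|_P^2.
$$

By (9), the first summand is at most $\frac4\eta\|x_1-u\|^2_{\Sigma^{1/2}+\delta I}$. For each filter,

$$
\|h_i^{(k)}\|_T^2=\|\bar g_i\|_T^2+\|m_i^{(k)}\|_T^2\le(N+B)\sigma_i^2.
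$$

Convexity gives $\|\tilde g_i\|_T^2\le(N+B)\sigma_i^2$ and $\|\tilde\xi_i\|_T^2\le B\sigma_i^2$. The $\tilde\xi_t$ are martingale differences, and $\sum_iP_i\sigma_i^2\le4A$. By (8), the other two summands therefore have total expectation at most

$$
2\eta A(N+2B)\le40\,\eta J\tau N.
$$

*Step 5: the cost of the lag.* Every filter has $w_i\ge\sigma_i/\tau$. Apply (5) and Lemma A.3 to $e_i=K*\bar g_i+K*m_i$:

$$
\|e_i^{(k)}\|_T\le11J\tau\,\frac{\|\bar g_i\|_T}{\sigma_i}+\sqrt{8J\tau B\sigma_i}.
$$

The vector $x_t-\tilde x_t$ is predictable, so in expectation we may replace $g_t$ by $\bar g_t$ in the last term of (11). Use (9), (10) and Cauchy–Schwarz, followed by (7) and (8):

$$
\begin{aligned}
\mathbb E\sum_t\langle\bar g_t,x_t-\tilde x_t\rangle
&\le4\eta\sum_i\frac{\|\bar g_i\|_T}{\sigma_i}\max_k\|e_i^{(k)}\|_T\\
&\le44\,\eta J\tau N+4\eta\sqrt{8J\tau N\cdot AB}\\
&\le80\,\eta J\tau N.
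\end{aligned}
$$

Adding Steps 4 and 5 proves the theorem. ∎

**Proof of Lemma A.3.** Put $\gamma_j=2^{-j}$, $\beta_j=1-\gamma_j$ and

$$
M(z)=\frac{w^2}J\sum_j\frac z{z-\beta_j}.
$$

Taking transforms in (6) gives $(z-1)\hat e=\hat h-\hat p$ and $\hat p=M\hat e$. Hence

$$
\hat K=\frac1{z-1+M},\qquad\hat C=M\hat K=1-(z-1)\hat K.
$$

By conjugate symmetry it suffices to consider $z=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$. Write $S=\sin(\omega/2)$ and $c=\cos(\omega/2)$. Then $z-1+M=e^{\mathrm i\omega/2}Z$, where

$$
Z=2\mathrm iS+\frac{w^2}J\sum_j\frac1{\gamma_jc+\mathrm i(2-\gamma_j)S}.
$$

Every summand has nonnegative real part, which is positive for $\omega<\pi$. Also $|M|\le w^2/S$.

*Stability.* For $\theta\in[0,1]$, consider the monic polynomial $(z-1+\theta M)\prod_j(z-\beta_j)$. If $\theta>0$, it has no root on the unit circle. Indeed, the corresponding $Z$ has positive real part for $\omega<\pi$, and modulus at least $2-w^2$ at $\omega=\pi$.

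At $\theta=0$ the roots are $\beta_1,\dots,\beta_J$ and $1$, all simple. The root at $1$ moves to $1-\theta M(1)+O(\theta^2)$, and $M(1)>0$. So all roots lie in the open unit disc for small $\theta>0$, and by continuity also at $\theta=1$. This gives geometric decay.

*High frequencies, $S\ge w$.* Here $|Z|\ge2S-w^2/S\ge S$. Thus $|\hat K|\le1/S$ and $|\hat C|\le w^2/S^2\le w/S$.

*Low frequencies, $S\le w$.* Here $c\ge4/5$. Choose $j$ with $w/2<\gamma_j\le w$. That summand alone gives

$$
\operatorname{Re}Z\ge\frac{w^2}J\cdot\frac{(4/5)\gamma_j}{\gamma_j^2+4w^2}\ge\frac{w^2}J\cdot\frac{(4/5)(w/2)}{(17/4)w^2}\ge\frac w{11J}.
$$

The middle step uses that $\gamma/(\gamma^2+4w^2)$ increases on $[0,2w]$. Thus $|\hat K|\le11J/w$ and $|\hat C|\le1+2w|\hat K|\le23J$. Both supremum bounds follow.

*Square sums.* The function $F=(1+z)\hat K$ is analytic on $|z|\ge1$, with $F(\infty)=1$. On the circle $F=2c/Z$. Therefore

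$$
\operatorname{Re}F=2c\,(\operatorname{Re}Z)\,|\hat K|^2\ge0,\qquad\frac1\pi\int_0^\pi\operatorname{Re}F\,d\omega=1. \tag{12}
$$

This gives the first bound below, and direct integration gives the second:

$$
\frac1\pi\int_{S\le w}|\hat K|^2d\omega\le\frac{7J}w,\qquad\frac1\pi\int_{S\ge w}\frac{d\omega}{S^2}\le\frac1w.
$$

By Parseval's identity, $\|K\|_2^2\le8J/w$. The set $\{S\le w\}$ has length at most $\pi w$, and on it $|\hat C|^2\le2+8w^2|\hat K|^2$. Hence $\|C\|_2^2\le2w+56Jw+w\le60Jw$.

*Coefficients.* For $t\ge1$, the $t$th cosine coefficient of $\operatorname{Re}F$ is $K_t+K_{t+1}$. By (12), its absolute value is at most $2$. Since $C_t=K_t-K_{t+1}$, we get $|K_t|\le1+|C_t|/2$. ∎

**Proof of Lemma A.4.** Let $Y^2=\sum_{t\le T}\mathbb E\|y_t\|_\Sigma^2$, which is finite, and put $X=\sqrt{N_0}+\sqrt\kappa\,Y$. By (4),

$$
\mathbb E[\xi_{t,i}^2\mid\mathcal F_{t-1}]\le\kappa\sigma_i^2\|y_t\|_\Sigma^2.
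$$

So $\|\xi_i\|_T$ and $\|m_i\|_T$ are both at most $\sigma_iX$.

Now $y_i=(C*\bar g_i+C*m_i)/b_i$, with the kernel for $w_i$. The triangle inequality, (5) and Lemma A.3 give

$$
Y\le23J\Big(\sum_i\frac{\sigma_i^2}{b_i^2}\|\bar g_i\|_T^2\Big)^{1/2}+X\Big(\frac{60J}\tau\sum_i\frac{\sigma_i^4}{b_i^{3/2}}\Big)^{1/2}.
$$

Since $b_i\ge\sigma_i^2$, the first sum is at most $N_1$ and the second is at most $A$. Thus $Y\le23J\sqrt{N_1}+X/(2\sqrt\kappa)$. It follows that $X\le\sqrt{N_0}+23J\sqrt{\kappa N_1}+X/2$, which is $X\le\sqrt B$. ∎

**Proof of Theorem 3.1.** Take $\nu_t=1$, and let $J$ be the least positive integer with $240\kappa J2^{-J}\le1/T$. Then $J=O(\log(\kappa T))$ and $\delta\le A/T$. Optimizing $\eta$ in Theorem A.2 bounds the expected regret by

$$
680\,J\sqrt{\kappa AT}\,\|x_1-u\|_{\Sigma^{1/2}+\delta I}.
$$

Split the norm and divide by $T$. The statement about $\bar x$ follows from convexity. ∎

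For constant $\kappa$, $A\asymp\operatorname{tr}\Sigma^{1/2}$ and $\delta\le\min_i\sigma_i$, Theorem A.2 is optimal up to a factor $O(J)$. This is a standard calculation.

**Proposition A.5.** *Let $\Sigma\succ0$ and let the $g_t$ be i.i.d. $\mathcal N(0,\Sigma)$. Any algorithm with integrable iterates, even one that knows $\Sigma$, has expected regret at least $R\sqrt{(2/\pi)\,T\operatorname{tr}\Sigma^{1/2}}$ against the best $u$ with $\|u-x_1\|_{\Sigma^{1/2}}\le R$.*

**Proof.** The expected regret equals

$$
R\,\mathbb E\Big\|\sum_tg_t\Big\|_{\Sigma^{-1/2}}=R\sqrt T\,\mathbb E\Big(\sum_i\sigma_i\zeta_i^2\Big)^{1/2},
$$

where the $\zeta_i$ are standard normal. By concavity, the square root is at least $\sum_i\sigma_i|\zeta_i|/(\sum_i\sigma_i)^{1/2}$. Finally, $\mathbb E|\zeta_i|=\sqrt{2/\pi}$. ∎

Allowing $\nu_t$ to vary gives a streaming least-squares solver.

**Corollary A.6.** *Suppose we observe $(a_t,\langle a_t,x^*\rangle)$, where the $a_t$ are i.i.d. $(\Sigma,\kappa)$-probes. Suppose $\operatorname{tr}\Sigma^{1/2}\le A$ and $\Sigma\succeq\lambda I\succ0$, with $\kappa,A,\lambda$ known. For $\varepsilon\le1/2$ and a suitable $J=O(\log(2\kappa A/\sqrt\lambda))$, restarted RootMo reaches $\mathbb E\|x-x^*\|_\Sigma^2\le\varepsilon\|x_1-x^*\|_\Sigma^2$ with*

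$$
O\!\left(\kappa^2J^2\,\frac A{\sqrt\lambda}\,\log\frac1\varepsilon\right)\text{ samples.}
$$

**Proof.** Take $g_t=\langle a_t,x_t-x^*\rangle a_t$. By (4), we may use $\nu_t=\kappa\|x_t-x^*\|_\Sigma^2$, and second moments are finite by induction. Let $\tau=240\kappa JA$, take the least $J$ with $\delta\le\sqrt\lambda$, and set $\eta=1/(240\kappa J\tau)$.

Put $U=\sum_t\mathbb E\|x_t-x^*\|_\Sigma^2$, which is the expected regret against $x^*$. Since $\Sigma^{1/2}+\delta I\preceq2\Sigma/\sqrt\lambda$, Theorem A.2 gives

$$
U\le\frac{8\|x_1-x^*\|_\Sigma^2}{\eta\sqrt\lambda}+\frac U2.
$$

So the average of $\lceil32/(\eta\sqrt\lambda)\rceil$ iterates halves the expected error. Restart from it $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

### A.4 Non-convex objectives with changing noise

As in [1], we use a hard window. One scale suffices.

> **Algorithm 2 (windowed RootMo).**
> **Input:** $x_1$, smoothness $L$, filter parameters $s,J,\tau$, window length $n$, number of windows $W$.
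> For $l=1,\dots,W$:
> 1. Reset a filter at scale $s$.
> 2. For $t=1,\dots,n$, draw independent stochastic gradients $g_t,g_t'$ at $x_l$, and apply (2) with $a_t=(g_t-g_t')/\sqrt2$.
> 3. Set $D=\frac{s^2}n\sum_{t=1}^ny_t$ and $x_{l+1}=x_l-D/(8L)$.
>
> **Output:** $\hat x$, chosen uniformly from $x_1,\dots,x_W$.

**Theorem A.7.** *Let $f$ be $L$-smooth with $f(x_1)-\inf f\le\Delta$, where $\Delta>0$. At each $x$, suppose the oracle is unbiased and its noise is a $(\Sigma(x),\kappa)$-probe, with $\operatorname{tr}\Sigma(x)^{1/2}\le A$ and $\operatorname{tr}\Sigma(x)\le\sigma^2$. Let $0<s\le A$, and suppose $\bar\sigma(x)\le s$ wherever $\|\nabla f(x)\|>\varepsilon$.*

*Put $V=\min\{As,\sigma^2\}$ and $\tau=480\kappa JA$, with $J$ the least positive integer for which $2^{-J}\tau\le s$. Take*

$$
n=\left\lceil\max\left\{\frac{100V}{\varepsilon^2},\frac{32J\tau}s\right\}\right\rceil,\qquad W=\left\lceil\frac{256L\Delta}{\varepsilon^2}\right\rceil.
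$$

*Then $\mathbb E\|\nabla f(\hat x)\|^2\le2\varepsilon^2$. Memory and time per call are $O(dJ)$, and the number of oracle calls is*

$$
2nW=O\!\left(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(\frac V{\varepsilon^2}+\frac{\kappa J^2A}s\Big)\right).
$$

Theorem 3.2 follows, because $\sigma=A$ is always admissible and $A/s\le As/\varepsilon^2$ when $s\ge\varepsilon$.

**Proof.** Condition on the point $x$ at the start of a window, and diagonalize $\Sigma(x)$. Here $\bar g_t=\bar g=\nabla f(x)$ for all $t$. The vector $a_t$ has second moment $\Sigma(x)$ and kurtosis at most $(\kappa+3)/2\le2\kappa$. Both lemmas therefore apply, with $2\kappa$ in place of $\kappa$.

Put $\rho_i=s^2/b_i\le1$ and $Q=Q(x)=\sum_i\rho_i\bar g_i^2$. Since $\sum_{t\le n}p_t=\sum_{t\le n}h_t-e_{n+1}$,

$$
D_i=\frac{\rho_i}n\sum_{t=1}^n(1-K_{n+1-t})(\bar g_i+m_{t,i}),
$$

where $K$ is the kernel for $w_i$.

*Mean.* Since $w_i\ge s/\tau$, we have

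$$
\frac1n\Big|\sum_{t\le n}K_t\Big|\le\frac{\|K\|_2}{\sqrt n}\le\sqrt{\frac{8J\tau}{sn}}\le\frac12.
$$

Hence $\langle\bar g,\mathbb ED\rangle\ge Q/2$ and $\|\mathbb ED\|^2\le9Q/4$.

*Variance.* Since $w_i\le\sqrt2A/\tau$, we have $\|C\|_2\le1$, so $|1-K_t|\le5/2$. Lemma A.4 holds with $N_0=n$ and $N_1=nQ/s^2$. It gives

$$
B\le8n+4232\,(2\kappa)J^2nQ/s^2.
$$

Also $\rho_i^2\sigma_i^2\le\min\{\sigma_i^2,s\sigma_i/2\}$, so $\sum_i\rho_i^2\sigma_i^2\le\min\{V,sA/2\}$. Using $2\kappa JA=\tau/240$,

$$
\mathbb E\|D-\mathbb ED\|^2\le\frac{25B}{4n^2}\sum_i\rho_i^2\sigma_i^2\le\frac{50V}n+\frac{56J\tau}{sn}\,Q\le\frac{50V}n+\frac74Q.
$$

Thus $\mathbb E\|D\|^2\le4Q+50V/n$.

*Descent.* Smoothness gives

$$
\mathbb Ef\Big(x-\frac D{8L}\Big)\le f(x)-\frac Q{16L}+\frac{4Q+50V/n}{128L}=f(x)-\frac1{32L}\Big(Q-\frac{25V}{2n}\Big).
$$

Summing over windows yields

$$
\mathbb EQ(\hat x)\le\frac{32L\Delta}W+\frac{25V}{2n}\le\frac{\varepsilon^2}4.
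$$

Finally, $\rho_i\ge(1+\sigma_i/s)^{-2}$, and the right side is convex in $\sigma_i$. Jensen's inequality gives $Q(x)\ge\|\nabla f(x)\|^2(1+\bar\sigma(x)/s)^{-2}$. So $\|\nabla f(x)\|^2\le\varepsilon^2+4Q(x)$ at every point, which proves the claim. ∎

### A.5 Example: a factor of $d$ in total time

Consider a linear model with a convex 1-Lipschitz loss. The features are centered Gaussian, with eigenvalues $\sigma_i^2=1/i^2$ in an unknown basis. Then $\kappa=3$, $\sigma^2\asymp1$ and $\operatorname{tr}\Sigma^{1/2}\le1+\ln d$.

Suppose a minimizer $u$ is at distance one from $x_1$, along the span of the last $d/2$ eigenvectors. Then $\|x_1-u\|^2_{\Sigma^{1/2}}\le2/d$. For $T\ge d$, Theorem 3.1 gives error $\widetilde O(1/\sqrt{dT})$. The adaptive ratio is $\widetilde O(1/\sqrt d)$, which is the size of gain highlighted in [1].

The initial error is at most $\|x_1-u\|_\Sigma\le2/d$, so the natural target is $\varepsilon/d$ with $\varepsilon<1$. The table compares upper bounds for this target, ignoring logarithms. Its second row is an idealized low-rank method, with $r\le d/2$. That method removes the noise in the top $r$ directions and runs SGD on the rest, where the remaining variance is of order $1/r$.

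| Method | Samples | Time per sample | Total time |
|---|---|---|---|
| SGD | $d^2/\varepsilon^2$ | $d$ | $d^3/\varepsilon^2$ |
| Rank-$r$ preconditioning | $d^2/(r\varepsilon^2)$ | $dr$ | $d^3/\varepsilon^2$ |
| Dense preconditioning by $\Sigma^{-1/2}$ | $d/\varepsilon^2$ | $d^2$ | $d^3/\varepsilon^2$ |
| RootMo | $d/\varepsilon^2$ | $d$ | $d^2/\varepsilon^2$ |

In the first three rows, each saving in samples is cancelled by the cost of a step. RootMo has the sample bound of the dense method and, up to logarithms, the step cost of SGD.
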